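\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{maintheorem}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition*}{Definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\bC}{\mathbb C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\one}{\mathbf 1}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\tr}{tr}

\title[Concentration for polynomials of quantum spins]{Concentration inequalities for polynomials of quantum spin systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

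\begin{document}

\begin{abstract}
We study the outcome of measuring a degree-$d$ polynomial in the Pauli matrices of $N$ interacting qubits. We show that in every state its even moments are dominated, up to a factor $5^d$ in the $L^p$ norm, by those of the same polynomial evaluated at noisy single-qubit measurements. From this we derive Hanson--Wright inequalities of every fixed degree for three families of Gibbs states on arbitrary graphs: quantum Ising models under Dobrushin's condition, general non-commuting interactions at sufficiently high temperature, and XXZ ferromagnets in a positive longitudinal field at any temperature, including zero. In these states, a polynomial in the centered spins with bounded coefficients has variance $O(N^d)$ and tails $\exp(-c\,r^{2/d})$ on the scale $N^{d/2}$. At sufficiently high temperature, with the fields also small, we determine every $L^p$ norm up to a factor $C^d$ and obtain Bonami's inequality for interacting quantum Gibbs states.
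\end{abstract}

\maketitle

\section{Introduction}

Polynomials of weakly dependent classical spins fluctuate on a much smaller scale than their Lipschitz constants suggest. This paper proves the corresponding statement for quantum spins, where the monomials need not commute with each other or with the state.

Let $\sigma_i=(\sigma_i^1,\sigma_i^2,\sigma_i^3)$ be the Pauli matrices of the qubit $i\in[N]=\{1,\ldots,N\}$. A \emph{string} is a set $S\subset[N]\times[3]$ with at most one element over each site; we write $i\in S$ if it uses the site $i$. Put $\sigma_S=\prod_{(i,a)\in S}\sigma_i^a$ and $x^S=\prod_{(i,a)\in S}x_i^a$ for $x\in\bC^{3N}$. Every operator $F$ has a unique expansion, and an associated \emph{symbol} $f$,
\[
F=\sum_S a_S\sigma_S\,,\qquad f(x)=\sum_S a_Sx^S\,.
\]
The degree of $F$ is that of $f$, and $\partial_SF$ is the operator whose symbol is $\partial_Sf$. For a state $\rho$ we write $\av F=\tr(\rho F)$. If $F$ is Hermitian, $\P_\rho$ and $\var_\rho$ refer to the outcome of a projective measurement of $F$, whose $L^p$ norm is $\|F\|_{p,\rho}=\av{|F|^p}^{1/p}$.

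Our main examples are Gibbs states
\[
\rho=\frac{e^{-H}}{\tr e^{-H}}\quad\mbox{where}\quad H=-\sum_i h_i\cdot\sigma_i+\sum_{\emptyset\neq A\subset[N]}\Phi_A\,.
\]
Here $h_i\in\R^3$, and $\Phi_A$ is Hermitian and acts on the qubits in $A$. Set $\|\Phi\|_\lambda=\max_i\sum_{A\ni i}\lambda^{|A|}\|\Phi_A\|$. For $0<\alpha\leq1$ we consider three families, with no assumption on the geometry.
\begin{enumerate}[(a)]
\item \emph{Quantum Ising models.} The fields are arbitrary, and the interaction is $-\sum_{i<j}J_{ij}\sigma_i^3\sigma_j^3$, where the real symmetric couplings satisfy Dobrushin's condition
\begin{equation}\label{eq:dobrushin}
\sum_{j\neq i}|J_{ij}|\leq1-\alpha\quad\mbox{for all $i$}\,.
\end{equation}
\item \emph{General interactions at high temperature.} The fields are arbitrary and $\|\Phi\|_7\leq1$.
\item \emph{Ferromagnets in a field.} The interaction is
\[
-\sum_{i<j}\Big[J_{ij}\sigma_i^3\sigma_j^3+J'_{ij}(\sigma_i^1\sigma_j^1+\sigma_i^2\sigma_j^2)\Big]
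\]
with couplings $J_{ij}\geq|J'_{ij}|$ of any size, and $h_i^3\geq\alpha(1+|h_i^1|+|h_i^2|)$ for all $i$.
\end{enumerate}
Family (c) contains the Heisenberg and transverse-field Ising ferromagnets in a longitudinal field. It is preserved by $H\mapsto\beta H$ for $\beta>0$, with $\alpha$ replaced by $\alpha\min(1,\beta)$. By its \emph{ground states} we mean the limits of the Gibbs states as $\beta\to\infty$.

For the classical zero-field Ising model under~\eqref{eq:dobrushin}, Gheissari, Lubetzky and Peres~\cite{GLP} proved that a degree-$d$ polynomial with bounded coefficients has variance $O(N^d)$, and tails $\exp(-c\,r^{2/d})$ on the scale $N^{d/2}$ up to a polynomial prefactor (see also~\cite{DDK}). G\"otze, Sambale and Sinulis~\cite{GSS} removed the prefactor. Adamczak \emph{et al.}~\cite{AKPS} then obtained multilevel bounds of the form found by Lata{\l}a~\cite{Latala} for Gaussian chaos, including a Hanson--Wright inequality.

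For quantum spins at infinite temperature, tails of order $\exp(-c\,r^{2/d})$ follow from the hypercontractive inequality of Montanaro and Osborne~\cite{MO,Montanaro}. For interacting states, the concentration inequalities we know of (e.g.,~\cite{Anshu,AM,DR,KS}) are expressed through a Lipschitz constant or a local strength of the observable. For a polynomial with bounded coefficients they give the scale $N^{d-1/2}$ in general. Hypercontractivity with respect to a non-tracial state (e.g.,~\cite{BDR}) concerns the Schatten norms $\|\rho^{1/(2p)}F\rho^{1/(2p)}\|_p$. These are lower bounds on $\|F\|_{p,\rho}$, so they do not directly control a measurement of $F$.

We express weak dependence through the generating polynomial of the state,
\[
Z(t)=\Big\langle\prod_i(1+t_i\cdot\sigma_i)\Big\rangle=\sum_S\av{\sigma_S}\,t^S\qquad(t\in\bC^{3N})\,.
\]
For $S\neq\emptyset$, let $\kappa_S$ be the joint cumulant of the commuting observables $(\sigma_i^a)_{(i,a)\in S}$.

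\begin{definition*}
A state is \emph{$\delta$-zero-free} if $Z(t)\neq0$ whenever $\|t\|_\infty<\delta$. It is \emph{$\delta$-summable} if $\sum_{S\ni i}|\kappa_S|\,\delta^{|S|}\leq1$ for every site $i$.
\end{definition*}

A $\delta$-summable state is $(\delta/2)$-zero-free (see~\S\ref{sec:poly}). The fluctuations of $F$ will be described by the commutative polynomial
\[
f_\rho(x)=\sum_S\av{\partial_SF}\,x^S
\]
and by the tensors $D_k=\nabla^kf_\rho(0)$ of mean derivatives of $F$. For a partition $\cI=\{I_1,\ldots,I_\ell\}$ of $[k]$, let $\|D_k\|_\cI$ be the supremum of $\sum_{u}(D_k)_{u_1,\ldots,u_k}\prod_{j}x^{(j)}_{u_{I_j}}$ over arrays $x^{(1)},\ldots,x^{(\ell)}$ of Euclidean norm one. It is at most the Hilbert--Schmidt norm $\|D_k\|_{\mathrm{HS}}$.

\begin{maintheorem}\label{thm:tails}
For every $d\geq1$ and $0<\delta\leq1$ there is $C=C(\delta,d)$ with the following property. If $\rho$ is a $\delta$-zero-free state on $N$ qubits and $F$ is Hermitian of degree at most $d$, then for all $r>0$,
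\begin{equation}\label{eq:multilevel}
\P_\rho\big(|F-\av F|\geq r\big)\leq2\exp\bigg(-\frac1C\min_{1\leq k\leq d}\,\min_{\cI}\Big(\frac r{\|D_k\|_\cI}\Big)^{2/|\cI|}\bigg)\,.
\end{equation}
If $F=\sum_{|S|\leq d}a_S\bar\sigma_S$, where $\bar\sigma_i^a=\sigma_i^a-\av{\sigma_i^a}$ and $a_S\in[-K,K]$, then
\begin{equation}\label{eq:var}
\var_\rho(F)\leq CK^2N^d\,,
\end{equation}
and for all $r>0$,
\begin{equation}\label{eq:tail}
\P_\rho\big(N^{-d/2}|F-\av F|\geq r\big)\leq2\exp\big(-(r/K)^{2/d}/C\big)\,.
\end{equation}
In particular, \eqref{eq:multilevel}--\eqref{eq:tail} hold with $C=C(\alpha,d)$ for the Gibbs states in \textup{(a)}, \textup{(b)} and \textup{(c)}, and for the ground states in \textup{(c)}.
\end{maintheorem}

For example, let $F=\sum_{u,v}M_{uv}\bar\sigma_u\bar\sigma_v$, where $M$ is a real symmetric $3N\times3N$ matrix whose $3\times 3$ diagonal blocks vanish. Then~\eqref{eq:multilevel} is the Hanson--Wright inequality
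\[
\P_\rho\big(|F-\av F|\geq r\big)\leq2\exp\bigg(-c(\delta)\min\Big\{\frac{r^2}{\|M\|_{\mathrm{HS}}^2},\frac r{\|M\|_{\mathrm{op}}}\Big\}\bigg)\,.
\]

Under summability, $F$ can be compared with a polynomial in independent signs, with constants that are only exponential in the degree. Throughout, $\epsilon$ is uniform on $\{\pm1\}^{3N}$.

\begin{maintheorem}\label{thm:comparison}
There is an absolute constant $C$ such that the following holds for all $N,d,p\geq1$ and all Hermitian $F$ of degree at most $d$. If $\rho$ is $\delta$-summable with $0<\delta\leq1$, then
\begin{equation}\label{eq:upper}
\|F\|_{p,\rho}\leq(C/\delta)^d\,\|f_\rho(\epsilon)\|_p\,.
\end{equation}
This applies to \textup{(a)} with $\delta=\alpha^2/C$ and to \textup{(b)} with $\delta=1/10$. If $\rho$ is $12$-summable, as is every Gibbs state with $h=0$ and $\|\Phi\|_{150}\leq1$, then also
\begin{equation}\label{eq:lower}
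\|F\|_{p,\rho}\geq30^{-d}\,\|f_\rho(\epsilon)\|_p\,.
\end{equation}
In that case $\var_\rho(F)$ is within a factor $C^d$ of $\sum_{S\neq\emptyset}\av{\partial_SF}^2$, and
\begin{equation}\label{eq:bonami}
\|F\|_{p,\rho}\leq(Cp)^{d/2}\,\|F\|_{2,\rho}\quad\mbox{for all $p\geq2$}\,.
\end{equation}
\end{maintheorem}

Single-site terms may be included in $\Phi$. Thus Bonami's inequality~\eqref{eq:bonami} holds for any $k$-body Hamiltonian of bounded strength per site, above a temperature that depends only on $k$ and that strength.

The upper bounds in both theorems rest on an inequality that is valid in every state, however entangled. For each qubit $i$, choose $a\in[3]$ uniformly and independently, measure $\sigma_i^a$, and if the outcome is $s=\pm1$ put $Y_i=3se_a\in\R^3$. The vector $Y\in\R^{3N}$ is the classical shadow of Huang, Kueng and Preskill~\cite{HKP}.

\begin{maintheorem}\label{thm:reduction}
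There is an absolute constant $R$ such that, for every state $\rho$ on any number of qubits, every Hermitian $F$ of degree at most $d$, and every even $p\geq2$,
\[
\|F\|_{p,\rho}\leq5^d\,\|f(Y+R\epsilon)\|_p\,,
\]
where $\epsilon$ is independent of $Y$.
\end{maintheorem}

\begin{remark}
For $p=2$, Theorem~\ref{thm:reduction} follows from the operator Jensen inequality. That argument is unavailable for $p>2$, since $x^p$ is then not operator convex. The opposite endpoint is the comparison of $\|F\|$ with its expectations in product states~\cite{Lieb,BGKT}. The content of the theorem is a bound uniform in $p$, $N$ and $\rho$ that retains the cancellations among the coefficients of $F$. These cancellations are needed for~\eqref{eq:multilevel} and~\eqref{eq:upper}.
\end{remark}

\begin{remark}
The orders $N^d$ and $r^{2/d}$ in~\eqref{eq:var}--\eqref{eq:tail} are attained at $H=0$ by the elementary symmetric polynomial of degree $d$ in $\sigma_1^3,\ldots,\sigma_N^3$. Centering the spins is necessary, as observed in~\cite{GLP}. Restricting (a) to longitudinal fields and to polynomials in the $\sigma_i^3$ recovers the bounds of~\cite{GLP,GSS,AKPS} quoted above. We prove the matching lower bound~\eqref{eq:lower} only for $12$-summable states, and not throughout (a)--(c).
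\end{remark}

\section{Reduction to commuting variables}\label{sec:reduction}

In this section we prove Theorem~\ref{thm:reduction}. The shadow writes $\rho$ as an average of product functionals that are not positive. For each of these, we represent multiplication by $F$ as a compression of multiplication by a random variable, in the manner of Toeplitz quantization. The powers of $F$ up to $F^p$ have degree at most $dp$, and in this range of degrees hypercontractivity costs only a factor $C^d$ per multiplication.

We will use Bernstein's growth estimate: a polynomial $P$ of degree at most $d$, with values in a complex Banach space, satisfies
\begin{equation}\label{eq:bernstein}
\|P(z)\|\leq\big(\tfrac52|z|\big)^d\max_{x\in[-1,1]}\|P(x)\|\qquad(z\in\bC,\ |z|\geq1)\,.
\end{equation}
(Apply the maximum principle to $w^dP(\frac12(w+w^{-1}))$ on the unit disc, and note that $|z\pm\sqrt{z^2-1}|\leq(1+\sqrt2)|z|$.)

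\begin{proof}[\textbf{\emph{Proof of Theorem~\ref{thm:reduction}}}]
Let $\mathcal Y=\{\pm3e_1,\pm3e_2,\pm3e_3\}^N$. For $y\in\mathcal Y$ we have $\P(Y=y)=\av{\prod_i\frac16(1+\frac13y_i\cdot\sigma_i)}$, whence $\E Y^S=\av{\sigma_S}$. Every operator $G$ with symbol $g$ therefore satisfies
\begin{equation}\label{eq:unbiased}
\av G=\E\,g(Y)\,.
\end{equation}
It suffices to show that at each $y\in\mathcal Y$, the symbol of $F^p$ is at most $5^{dp}\,\E|f(y+R\epsilon)|^p$ in absolute value.

Fix $y$, and set $\xi_i^0=1$ and $\xi_i^a=\sigma_i^a-y_i^a$ for $a\in[3]$. By Taylor's formula, $G=\sum_S\partial_Sg(y)\,\xi_S$. Give the algebra of all operators the inner product $(\cdot,\cdot)_y$, linear in its second argument, in which the $\xi_S$ are orthonormal. Its norm satisfies
\begin{equation}\label{eq:evaluation}
|G|_y^2=\sum_S|\partial_Sg(y)|^2\geq|g(y)|^2\,.
\end{equation}
This Hilbert space is a tensor product over the sites. Left multiplication by $\xi_i^a$, for $a\in[3]$, acts on the $i$-th factor by a matrix $L_i^a=(L_i^a(b,c))_{0\leq b,c\leq3}$. We have $L_i^a(0,0)=0$, because $\xi_i^a$ is orthogonal to $1$. Since $y_i$ takes only six values, the entries are bounded by an absolute constant.

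Let $\chi_i^0=1$, and let $(\chi_i^b)_{i\in[N],b\in[3]}$ be i.i.d., equal to $0$ with probability $\frac12$ and otherwise uniform on the circle of radius $\sqrt2$ in $\bC$. Thus $\E|\chi_i^b|^2=1$ and $\E|\chi_i^b|^4=2$ for $b\in[3]$. Define
\[
\eta_i^a=\sum_{\substack{0\leq b,c\leq3\\b\neq c}}L_i^a(b,c)\,\chi_i^b\overline{\chi_i^c}+\sum_{b=1}^3L_i^a(b,b)\big(|\chi_i^b|^2-1\big)\,.
\]
Under independent rotations of $\chi_i^1,\chi_i^2,\chi_i^3$, the twelve functions $\chi_i^b\overline{\chi_i^c}$ with $b\neq c$ transform by distinct nontrivial characters. It follows that for all $0\leq b,c\leq3$,
\begin{equation}\label{eq:one-site}
\E\big[\overline{\chi_i^b}\chi_i^c\big]=\one\{b=c\}\,,\qquad\E\big[\overline{\chi_i^b}\,\eta_i^a\,\chi_i^c\big]=L_i^a(b,c)\,.
\end{equation}
In particular the vectors $\eta_i\in\bC^3$ are centered. They are also independent and uniformly bounded.

For $G=\sum_Sg_S\xi_S$, put $\widetilde G=\sum_Sg_S\chi^S$. Then $\|\widetilde G\|_2=|G|_y$, and for all operators $G,G'$,
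\begin{equation}\label{eq:toeplitz}
(G',FG)_y=\E\Big[\overline{\widetilde{G'}}\,f(y+\eta)\,\widetilde G\Big]\,.
\end{equation}
Indeed, by linearity we may take each of $G'$, $F$ and $G$ to be one of the $\xi_S$. Both sides then factor over the sites, and the factors agree by~\eqref{eq:one-site}.

Next, if $\chi$ is one of the i.i.d.\ variables above and $v,w\in\bC$, then
\[
\E|v+\chi w|^4=|v|^4+4|v|^2|w|^2+2|w|^4\leq\big(|v|^2+2|w|^2\big)^2\,.
\]
Induction on the number of variables and Minkowski's inequality give $\|\widetilde G\|_4^2\leq\sum_S2^{|S|}|g_S|^2$. Let $q=2p/(p-1)\in[2,4]$. If $G$ has degree at most $n$, interpolation yields
\begin{equation}\label{eq:near-two}
\|\widetilde G\|_q\leq\|\widetilde G\|_2^{1-2/p}\,\|\widetilde G\|_4^{2/p}\leq2^{n/p}\,|G|_y\,.
\end{equation}
Apply~\eqref{eq:toeplitz} with $G=F^j$ and $G'=F^{j+1}$, which have degrees at most $jd$ and $(j+1)d$. As $\frac1p+\frac2q=1$, H\"older's inequality and~\eqref{eq:near-two} imply
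\[
|F^{j+1}|_y\leq2^{(2j+1)d/p}\,\|f(y+\eta)\|_p\,|F^j|_y\,.
\]
Iterating this for $0\leq j<p$, and using $\sum_{j<p}(2j+1)=p^2$, we obtain
\begin{equation}\label{eq:power}
|F^p|_y\leq\big(2^d\,\|f(y+\eta)\|_p\big)^p\,.
\end{equation}

It remains to replace $\eta$ by random signs. Apply~\eqref{eq:bernstein} at $z=\sqrt{-1}$ to the $L^p$-valued polynomial $z\mapsto f(y+\operatorname{Re}\eta+z\operatorname{Im}\eta)$. This gives
\[
\|f(y+\eta)\|_p\leq(5/2)^d\,\|f(y+w)\|_p
\]
for $w=\operatorname{Re}\eta+x\operatorname{Im}\eta$ with some $x\in[-1,1]$. The vectors $w_i\in\R^3$ are independent and centered, and $\|w_i\|_1\leq R$ for an absolute constant $R$. Given $w$, draw $\epsilon_i\in\{\pm1\}^3$ independently, with densities $1+\epsilon_i\cdot w_i/R$ relative to the uniform measure. Then $\epsilon$ is uniform and $\E[R\epsilon_i\mid w]=w_i$. Since $f$ is affine in each block of three variables, $f(y+w)=\E[f(y+R\epsilon)\mid w]$. Hence $\|f(y+w)\|_p\leq\|f(y+R\epsilon)\|_p$, which together with~\eqref{eq:evaluation} and~\eqref{eq:power} completes the proof.
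\end{proof}

\section{Concentration for general polynomials}\label{sec:poly}

We now prove the inequalities of Theorems~\ref{thm:tails} and~\ref{thm:comparison} for zero-free and summable states; the examples are treated in~\S\ref{sec:gibbs}. Let $X$ have the law of $Y+R\epsilon$. Apart from Theorem~\ref{thm:reduction}, we only use that
\begin{equation}\label{eq:X}
\E X^S=\av{\sigma_S}\ \mbox{ for every string $S$}\,,\qquad\|X_i\|_1\leq B:=3+3R\,.
\end{equation}

\subsection{Zero-free states}
The second estimate in the next lemma plays the role of \cite[Lemma~3.1]{GLP}, which was proved there using the FK representation.

\begin{lemma}\label{lem:derivatives}
Let $\rho$ be $\delta$-zero-free. For $\|t\|_\infty\leq\delta/4$ and $u\in[N]\times[3]$,
\begin{equation}\label{eq:hessian}
|\partial_u\log Z(t)|\leq2/\delta\,,\qquad\sum_v|\partial_u\partial_v\log Z(t)|\leq8/\delta^2\,.
\end{equation}
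Moreover, for every $m\geq0$,
\begin{equation}\label{eq:mean}
\sum_{|T|=m}|\av{\bar\sigma_T}|\leq C(\delta,m)\,N^{m/2}\,.
\end{equation}
\end{lemma}

\begin{proof}
If $\|t\|_\infty\leq\delta/2$, then $Z(t+\zeta e_u)=Z(t)(1+\zeta\,\partial_u\log Z(t))$ is nonzero for $|\zeta|<\delta/2$. Thus $|\partial_u\log Z|\leq2/\delta$ on this polydisc. For $\|t\|_\infty\leq\delta/4$ and $\|w\|_\infty\leq1$, Cauchy's estimate for $\zeta\mapsto\partial_u\log Z(t+\zeta w)$ gives $|\sum_vw_v\partial_u\partial_v\log Z(t)|\leq8/\delta^2$. Optimizing over $w$ proves~\eqref{eq:hessian}.

The Bohnenblust--Hille inequality~\cite{BH} bounds the $\ell^{2k/(k+1)}$ norm of the coefficients of a $k$-homogeneous polynomial by $C(k)$ times its supremum on the unit polydisc. By H\"older's inequality, in $n$ variables the $\ell^1$ norm is at most $C(k)n^{(k-1)/2}$ times that supremum. For $m\geq2$, apply this to the homogeneous part of degree $m-1$ of $\partial_u\log Z$, which is bounded by $2/\delta$ on the polydisc of radius $\delta/2$. Its coefficients include all $\kappa_S$ with $u\in S$ and $|S|=m$. Summing over $u$,
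\[
\sum_{|S|=m}|\kappa_S|\leq C(\delta,m)\,N\cdot N^{(m-2)/2}=C(\delta,m)\,N^{m/2}\,.
\]
Finally, $\av{\bar\sigma_T}$ is the sum of $\prod_j\kappa_{S_j}$ over the partitions $\{S_j\}$ of $T$ without singletons. This implies~\eqref{eq:mean}.
\end{proof}

We will use the following result of Adamczak and Wolff. Its hypothesis in~\cite{AW} follows from a log-Sobolev inequality, which holds here by the Bakry--\'Emery criterion.

\begin{proposition}[{\cite[Theorem~1.2]{AW}}]\label{prop:AW}
Let $G\in\R^n$ have a smooth density $e^{-V}$ with $\nabla^2V\succeq\frac12I$. For every polynomial $g$ of degree at most $d$ and every $p\geq2$,
\[
\|g(G)-\E g(G)\|_p\leq C(d)\sum_{k=1}^d\sum_\cI p^{|\cI|/2}\,\|\E\nabla^kg(G)\|_\cI\,,
\]
where $\cI$ ranges over the partitions of $[k]$.
\end{proposition}

To apply it we pass from spins to a uniformly log-concave vector, as Bauerschmidt and Bodineau~\cite{BB} did by Gaussian convolution. We use a bounded perturbation of the Gaussian density, so that $Z$ is only evaluated in a small polydisc.

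\begin{proof}[\textbf{\emph{Proof of~\eqref{eq:multilevel}}}]
Let $\theta=\delta/(8B)$. Given $X$, draw $G_1,\ldots,G_N\in\R^3$ independently, where $G_i$ has density $1+\theta X_i\cdot\sin(x_i)$ relative to the standard Gaussian measure, and the sine acts coordinatewise. By~\eqref{eq:X}, these are probability densities, and the unconditional density of $G$ relative to the Gaussian measure is $Z(\theta\sin x)$. By~\eqref{eq:hessian}, the Hessian of $\log Z(\theta\sin x)$ has operator norm at most $8\theta^2/\delta^2+2\theta/\delta\leq\frac12$. Thus Proposition~\ref{prop:AW} applies to $G$.

A standard Gaussian $\gamma$ has $\E[\gamma\sin\gamma]=e^{-1/2}$, so $\E[\lambda G_i\mid X]=X_i$ for $\lambda=e^{1/2}/\theta$. By conditional independence, $\E[g(\lambda G)\mid X]=g(X)$ for every symbol $g$. In particular, $\E f(\lambda G)=\av F$ and $\E(\nabla^kf)(\lambda G)=D_k$. For even $p$, Theorem~\ref{thm:reduction}, Jensen's inequality and Proposition~\ref{prop:AW} give
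\begin{equation}\label{eq:moments}
\|F-\av F\|_{p,\rho}\leq5^d\,\|f(\lambda G)-\av F\|_p\leq C(d)\sum_{k=1}^d\delta^{-k}\sum_\cI p^{|\cI|/2}\|D_k\|_\cI\,.
\end{equation}
Rounding $p$ up extends the final bound to all $p\geq2$, with a larger $C(d)$. Let $p$ be a small multiple, depending on $\delta$ and $d$, of the minimum in~\eqref{eq:multilevel}, so that the right side of~\eqref{eq:moments} is at most $r/e$. If $p\geq2$, Markov's inequality bounds the probability by $e^{-p}$. If $p<2$, then~\eqref{eq:multilevel} is trivial for large enough $C$.
\end{proof}

\begin{proof}[\textbf{\emph{Proof of~\eqref{eq:var} and~\eqref{eq:tail}}}]
Since $\partial_SF=\sum_{T\supset S}a_T\bar\sigma_{T\setminus S}$, the estimate~\eqref{eq:mean} gives $|\av{\partial_SF}|\leq CKN^{(d-|S|)/2}$. The tensor $D_k$ has $(3N)^k$ entries, so $\|D_k\|_{\mathrm{HS}}\leq CKN^{d/2}$. By~\eqref{eq:moments},
\[
\|F-\av F\|_{p,\rho}\leq CK(pN)^{d/2}\qquad(p\geq2)\,.
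\]
The case $p=2$ is~\eqref{eq:var}, and Markov's inequality yields~\eqref{eq:tail} as above.
\end{proof}

\subsection{Summable states}
Let $\cA$ be the quotient of $\bC[t_i^a:i\in[N],a\in[3]]$ by the relations $t_i^at_i^b=0$ for all $i,a,b$. The monomials $t^S$ form a basis of $\cA$, and we identify each element with the polynomial given by its expansion in this basis. Elements without a constant term are nilpotent. The moment--cumulant formula reads
\[
Z=e^{\kappa}\ \mbox{ in $\cA$}\,,\qquad\mbox{where}\quad\kappa=\sum_{S\neq\emptyset}\kappa_St^S\,.
\]
We need a standard estimate for polymer models, going back to Gruber and Kunz~\cite{GK}.

\begin{lemma}\label{lem:polymer}
Consider finitely many polymers $\gamma$, each with a nonempty support $V(\gamma)\subset[N]$ and a weight $w_\gamma$ in a commutative unital Banach algebra. Let $\Xi_\Lambda$ be the sum of $\prod w_\gamma$ over all families of polymers with disjoint supports contained in $\Lambda$. If
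\[
\sum_{\gamma:\,i\in V(\gamma)}2^{|V(\gamma)|}\|w_\gamma\|\leq1\quad\mbox{for all $i$}\,,
\]
then every $\Xi_\Lambda$ is invertible, and $\|\Xi_\Lambda/\Xi_{\Lambda\setminus i}-1\|\leq\frac12$ for $i\in\Lambda$. In particular, $\Xi_\Lambda>0$ if the weights are real numbers.
\end{lemma}

\begin{proof}
Induct on $|\Lambda|$, using
\[
\Xi_\Lambda=\Xi_{\Lambda\setminus i}+\sum_{\gamma:\,i\in V(\gamma)\subset\Lambda}w_\gamma\,\Xi_{\Lambda\setminus V(\gamma)}\,.
\]
By the induction hypothesis, $\Xi_{\Lambda\setminus V(\gamma)}/\Xi_{\Lambda\setminus i}$ is a product of $|V(\gamma)|-1$ factors of norm at most $2$. Dividing by $\Xi_{\Lambda\setminus i}$ gives the claim.
\end{proof}

For $x\in\R^{3N}$, the polynomial representing $e^{x\cdot t\pm\kappa}\in\cA$ is such a partition function. Its polymers are the sites, with weights $x_i\cdot t_i$, and the nonempty strings, with weights $\pm\kappa_St^S$. Hence it is nonzero at $t$, and positive if $t$ is real, provided that
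\begin{equation}\label{eq:positivity}
2|x_i\cdot t_i|+\sum_{S\ni i}|\kappa_S|\,(2\|t\|_\infty)^{|S|}\leq1\quad\mbox{for all $i$}\,.
\end{equation}
Taking $x=0$ shows that $\delta$-summable states are $(\delta/2)$-zero-free. The two choices of sign will give the two sides of Theorem~\ref{thm:comparison}.

We also recall some facts on a multilinear polynomial $g$ of degree at most $d$ (see~\cite[Ch.~9]{ODonnell}). Hypercontractivity gives $\|g(\epsilon)\|_p\leq(p-1)^{d/2}\|g(\epsilon)\|_2$ for $p\geq2$, and $\|g(\epsilon)\|_{2p}\leq C^d\|g(\epsilon)\|_p$ for $p\geq1$. The noise operator is a contraction, so $\|g(z\epsilon)\|_p\leq\|g(\epsilon)\|_p$ for $z\in[-1,1]$. By~\eqref{eq:bernstein},
\begin{equation}\label{eq:scaling}
\|g(\lambda\epsilon)\|_p\leq(5\lambda/2)^d\,\|g(\epsilon)\|_p\qquad(\lambda\geq1)\,.
\end{equation}

\begin{proof}[\textbf{\emph{Proof of~\eqref{eq:upper}}}]
Define the Wick polynomials $W_S$ by
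\[
Q_x:=e^{x\cdot t-\kappa}=\sum_SW_S(x)\,t^S\quad\mbox{in $\cA$}\,.
\]
The algebra $\cA$ acts on symbols through $t_i^a\mapsto\partial/\partial x_i^a$, and $\av{\partial_SF}=(\partial_SZ(\partial)f)(0)$. Therefore
\begin{equation}\label{eq:wick}
\sum_S\av{\partial_SF}\,W_S(x)=\big(Q_x(\partial)Z(\partial)f\big)(0)=(e^{x\cdot\partial}f)(0)=f(x)\,.
\end{equation}
Also, $\E e^{X\cdot t}=Z$ in $\cA$ by~\eqref{eq:X}, so the polynomial $\E Q_X$ is identically $1$.

Let $\lambda=4B/\delta$. Condition~\eqref{eq:positivity} holds for every value $x$ of $X$ and every $t\in\{\pm1/\lambda\}^{3N}$. Since $W_\emptyset=1$, the function $\epsilon\mapsto Q_X(\epsilon/\lambda)$ is a probability density relative to the uniform measure. Given $X$, draw $\epsilon$ from this density. Its unconditional law is uniform because $\E Q_X=1$. By orthogonality of the characters, $\E[(\lambda\epsilon)^S\mid X]=W_S(X)$, and so~\eqref{eq:wick} becomes
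\[
f(X)=\E\big[f_\rho(\lambda\epsilon)\mid X\big]\,.
\]
For even $p$, the bound~\eqref{eq:upper} now follows from Theorem~\ref{thm:reduction}, Jensen's inequality and~\eqref{eq:scaling}. For general $p\geq1$, use an even integer in $[p,2p]$ and $\|f_\rho(\epsilon)\|_{2p}\leq C^d\|f_\rho(\epsilon)\|_p$.
\end{proof}

The lower bound uses a robust form of separability. High-temperature Gibbs states were shown to be separable by Bakshi \emph{et al.}~\cite{BLMT}; see also~\cite{PZC}.

\begin{proof}[\textbf{\emph{Proof of~\eqref{eq:lower} and~\eqref{eq:bonami}}}]
For $x\in\R^{3N}$, let $\rho_x$ be the Hermitian operator of trace one defined by
\[
\tr(\rho_x\sigma_T)=\sum_{S\subset T}x^S\av{\sigma_{T\setminus S}}\,.
\]
Then $\tr(\rho_xF)=f_\rho(x)$, and the generating polynomial $Z_x$ of $\rho_x$ represents $e^{x\cdot t+\kappa}\in\cA$. Suppose that $\|x\|_\infty\leq\frac1{12}$. By $12$-summability, \eqref{eq:positivity} holds at every $t\in\mathcal Y$, so $Z_x>0$ on $\mathcal Y$. Comparing Pauli coefficients shows that
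\[
\rho_x=6^{-N}\sum_{y\in\mathcal Y}Z_x(y)\prod_i\frac{1+\frac13y_i\cdot\sigma_i}2\,.
\]
Thus $\rho_x$ is a state, and $|f_\rho(x)|^p\leq\tr(\rho_x|F|^p)$ by Jensen's inequality. Take $x=\epsilon/12$ and average. Since $\E\rho_{\epsilon/12}=\rho$, we get $\|f_\rho(\epsilon/12)\|_p\leq\|F\|_{p,\rho}$, and~\eqref{eq:scaling} yields~\eqref{eq:lower}.

A $12$-summable state is $1$-summable. Combining~\eqref{eq:upper}, hypercontractivity for $f_\rho(\epsilon)$, and~\eqref{eq:lower} at $p=2$ proves~\eqref{eq:bonami}. The variance estimate is the case $p=2$ of~\eqref{eq:upper}--\eqref{eq:lower}, applied to $F-\av F$.
\end{proof}

\section{An application to quantum Gibbs states}\label{sec:gibbs}

We complete the proofs of Theorems~\ref{thm:tails} and~\ref{thm:comparison} by verifying their hypotheses for the families (a)--(c). For the first two, give $\cA$ the submultiplicative norm
\[
\Big\|\sum_Sc_St^S\Big\|=\sum_S|c_S|\,\delta^{|S|}\,.
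\]
A state is $\delta$-summable exactly when, for each $i$, the terms of $\log Z\in\cA$ that involve $t_i$ have total norm at most $1$.

\subsection{Quantum Ising models}
The next proof adapts an induction of A.~Barvinok and N.~Barvinok~\cite{Barvinok} for the classical model. Here the spins are paths and the partition function takes values in $\cA$.

\begin{proposition}
There is an absolute constant $c>0$ such that every Gibbs state in family \textup{(a)} is $c\alpha^2$-summable.
\end{proposition}

\begin{proof}
Let $\theta$ be a sufficiently small absolute multiple of $\alpha$, and let $\delta=\theta^2$. At each site, choose the phases of the eigenvectors of $\sigma_i^3$ so that the off-diagonal entries of $h_i\cdot\sigma_i$ equal some $\Gamma_i\geq0$. Define a positive measure $\nu_i$ on piecewise constant paths $\omega:[0,1]\to\{\pm1\}$ as follows. For each initial value and each $n\geq0$, the jump times $0<\tau_1<\cdots<\tau_n<1$ have density $\Gamma_i^n\exp(h_i^3\int_0^1\omega)$. We regard paths as unit vectors of the real Hilbert space $L^2[0,1]$, with inner product $(\cdot,\cdot)$. Call $\omega$ \emph{closed} if $\omega(0)=\omega(1)$.

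The Dyson expansion in the transverse fields shows that $(e^{-H})_{ss'}$ is the integral of $\exp(\sum_{i<j}J_{ij}(\omega_i,\omega_j))$ against $\prod_i\nu_i$ over paths from $s$ to $s'$. For a single site it shows that the total mass of $\nu_i$ is the sum of the entries of $e^{h_i\cdot\sigma_i}$. This matrix is positive definite, so
\begin{equation}\label{eq:closed}
\nu_i(\mbox{all paths})\leq2\,\nu_i(\mbox{closed paths})\,.
\end{equation}
Let $M_i(\omega)\in\cA$ be the $(\omega(1),\omega(0))$ entry of $1+t_i\cdot\sigma_i$. It differs from $\one\{\omega\mbox{ is closed}\}$ by a linear form in $t_i$ of norm at most $2\delta$.

For $\Lambda\subset[N]$, call $g=(g_i)_{i\in\Lambda}\in L^2[0,1]^\Lambda$ \emph{admissible} if $\|g_i\|_2\leq\sum_{j\notin\Lambda}|J_{ij}|$ for all $i\in\Lambda$. Define
\[
\Xi_\Lambda(g)=\int\exp\Big(\sum_{i<j\in\Lambda}J_{ij}(\omega_i,\omega_j)+\sum_{i\in\Lambda}(g_i,\omega_i)\Big)\prod_{i\in\Lambda}M_i(\omega_i)\,\nu_i(d\omega_i)\ \in\cA\,.
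\]
Let $\Xi^0_\Lambda(g)>0$ be its constant term, and let $\psi_\Lambda(g)=\log(\Xi_\Lambda(g)/\Xi^0_\Lambda(g))$. Thus $\psi_{[N]}(0)=\log Z$. We prove by induction on $|\Lambda|$ that
\begin{equation}\label{eq:induction}
\|D_{i,v}\psi_\Lambda(g)\|\leq\theta
\end{equation}
for all admissible $g$, all $i\in\Lambda$ and all unit vectors $v$, where $D_{i,v}$ is the derivative with respect to $g_i$ in the direction $v$.

Fix such $g,i,v$. For $\|\omega\|_2\leq1$, the fields $g^\omega=(g_j+J_{ij}\omega)_{j\in\Lambda\setminus i}$ are admissible for $\Lambda\setminus i$. Put $\varphi(\omega)=\psi_{\Lambda\setminus i}(g^\omega)-\psi_{\Lambda\setminus i}(g^0)$, which vanishes if $\Lambda=\{i\}$. By the induction hypothesis and~\eqref{eq:dobrushin},
\begin{equation}\label{eq:lipschitz}
\|\varphi(\omega)-\varphi(\omega')\|\leq(1-\alpha)\theta\,\|\omega-\omega'\|_2\,,\qquad\|\varphi(\omega)\|\leq\theta\,.
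\end{equation}
Consider the positive measure
\[
\mu(d\omega)=e^{(g_i,\omega)}\,\frac{\Xi^0_{\Lambda\setminus i}(g^\omega)}{\Xi^0_\Lambda(g)}\,\nu_i(d\omega)\,.
\]
Its restriction to closed paths is a probability measure, whose expectation we denote by $\E$. The density $d\mu/d\nu_i$ varies by a factor of at most $\exp(2\sum_j|J_{ij}|)\leq e^2$. By~\eqref{eq:closed}, the total mass of $\mu$ is at most $2e^2$.

Let $\ell(\omega)=(v,\omega)\in[-1,1]$. Integrating over $\omega_i$ last, we find
\begin{align*}
D_{i,v}\psi_\Lambda(g)&=\frac{\int\ell M_ie^{\varphi}\,d\mu}{\int M_ie^{\varphi}\,d\mu}-\E\ell
=\frac{\E\ell+\E[\ell\varphi]+O(\theta^2)}{1+\E\varphi+O(\theta^2)}-\E\ell\\
&=\E[\ell\varphi]-\E\ell\,\E\varphi+O(\theta^2)\,,
\end{align*}
where the errors are measured in the norm of $\cA$ and the implicit constants are absolute. If $\omega,\omega'$ are independent samples, then~\eqref{eq:lipschitz} gives
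\begin{align*}
\big\|\E[\ell\varphi]-\E\ell\,\E\varphi\big\|&\leq\tfrac12\,\E\big[|\ell(\omega)-\ell(\omega')|\,\|\varphi(\omega)-\varphi(\omega')\|\big]\\
&\leq\tfrac12(1-\alpha)\theta\,\E\|\omega-\omega'\|_2^2\leq(1-\alpha)\theta\,.
\end{align*}
By the choice of $\theta$ the error term is at most $\alpha\theta$, which proves~\eqref{eq:induction}.

Finally, take $\Lambda=[N]$ and $g=0$. Then $\log Z-\psi_{[N]\setminus i}(0)=\log\int M_ie^\varphi\,d\mu$ has norm $O(\theta)\leq1$, and $\psi_{[N]\setminus i}(0)$ does not involve $t_i$.
\end{proof}

\subsection{General interactions}
Here we use the usual high-temperature expansion (cf.~\cite{NR}), with weights in $\cA$.

\begin{proposition}
If $\|\Phi\|_7\leq1$, the Gibbs state is $\frac1{10}$-summable for all fields $h$. If $h=0$ and $\|\Phi\|_{150}\leq1$, it is $12$-summable.
\end{proposition}

\begin{proof}
Let $(\lambda,\delta)$ be $(7,\frac1{10})$ in the first case and $(150,12)$ in the second. A polymer $\gamma$ is a nonempty collection of sets $A$ that is connected under intersection, and $V(\gamma)$ is their union. On the qubits in $V(\gamma)$, define
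\[
T_\gamma=\sum_{\gamma'\subset\gamma}(-1)^{|\gamma\setminus\gamma'|}\exp\Big(\sum_{i\in V(\gamma)}h_i\cdot\sigma_i-\sum_{A\in\gamma'}\Phi_A\Big)\,.
\]
By inclusion--exclusion, $e^{-H}$ is the sum, over families of polymers with disjoint supports, of the tensor product of their $T_\gamma$ and of $e^{h_i\cdot\sigma_i}$ at the remaining sites. The Dyson series for $T_\gamma$ in powers of $\Phi$ consists of the terms in which every $A\in\gamma$ occurs. H\"older's inequality for Schatten norms therefore bounds its trace norm by
\[
\prod_{i\in V(\gamma)}z_i\,\prod_{A\in\gamma}\big(e^{\|\Phi_A\|}-1\big)\,,\qquad\mbox{where}\quad z_i=\tr_{\bC^2}e^{h_i\cdot\sigma_i}\,.
\]
Write $\tr_{\bC^2}[e^{h_i\cdot\sigma_i}(1+t_i\cdot\sigma_i)]=z_i(1+m_i\cdot t_i)$. Here $\|m_i\|_\infty\leq1$, and $m_i=0$ if $h=0$. In the notation of Lemma~\ref{lem:polymer}, $Z$ is a positive multiple of $\Xi_{[N]}\prod_i(1+m_i\cdot t_i)$, with weights
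\[
w_\gamma=\tr\Big[T_\gamma\prod_{i\in V(\gamma)}(1+t_i\cdot\sigma_i)\Big]\prod_{i\in V(\gamma)}\frac{1-m_i\cdot t_i}{z_i}\ \in\cA\,.
\]
Each site contributes to $\|w_\gamma\|$ a factor of at most $(1+3\delta)^2$ in the first case and $1+3\delta$ in the second. In both cases this is at most $\lambda/4$. Hence
\[
2^{|V(\gamma)|}\|w_\gamma\|\leq\prod_{A\in\gamma}v_A\,,\qquad\mbox{where}\quad v_A=(\lambda/2)^{|A|}\big(e^{\|\Phi_A\|}-1\big)\,.
\]
Since $e^x-1\leq1.1x$ on $[0,\frac17]$, we have $\sum_{A\ni i}2^{|A|-1}v_A\leq0.55<\log2$.

Let $s_n(i)$ be $1$ plus the sum of $\prod_{A\in\gamma}v_A$ over polymers with $i\in V(\gamma)$ and $|\gamma|\leq n$. Such a polymer consists of its sets containing $i$ and of the connected components of its other sets. These components are attached at distinct sites other than $i$. By induction on $n$,
\[
s_n(i)\leq\prod_{A\ni i}\Big(1+v_A\prod_{j\in A\setminus i}s_{n-1}(j)\Big)\leq e^{0.55}<2\,.
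\]
Lemma~\ref{lem:polymer} thus applies, and gives $\|\log(\Xi_{[N]}/\Xi_{[N]\setminus i})\|\leq\log2$. As $\Xi_{[N]\setminus i}$ does not involve $t_i$, the terms of $\log Z$ that do have total norm at most $\|m_i\cdot t_i\|+\log2\leq0.3+\log2<1$.
\end{proof}

\subsection{Ferromagnets in a field}
The last family is treated by the Lee--Yang method of Asano~\cite{Asano} and Suzuki and Fisher~\cite{SF}; see also~\cite{WBGL}. We use part of the longitudinal field to absorb the factors $1+t_i\cdot\sigma_i$.

\begin{proposition}
Every Gibbs state and ground state in family \textup{(c)} is $(\alpha/10)$-zero-free.
\end{proposition}

\begin{proof}
Index the standard basis by $a\in\{0,1\}^N$, with $\sigma_i^3=(-1)^{a_i}$. Call an invertible matrix $U$ \emph{stable} if $\sum_{a,b}U_{ab}z^aw^b\neq0$ whenever all $|z_i|,|w_i|<1$. Asano's lemma~\cite{Asano} states that if $c_0+c_1z+c_2w+c_3zw\neq0$ for $|z|,|w|<1$, then $c_0+c_3\zeta\neq0$ for $|\zeta|<1$. Applying it once at each site shows that for stable $U,U'$,
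\begin{equation}\label{eq:asano}
\sum_aU_{aa}\,\zeta^a\neq0\quad\mbox{and}\quad\sum_{a,b,c}U_{ab}U'_{bc}\,z^a\zeta^bw^c\neq0
\end{equation}
when all variables lie in the open unit disc. Letting $\zeta\to(1,\ldots,1)$ and using Hurwitz's theorem, we see that $UU'$ is stable. The identity, tensor products of stable matrices, and invertible limits of stable matrices are stable as well.

We first check that the exponential of $J\sigma_1^3\sigma_2^3+J'(\sigma_1^1\sigma_2^1+\sigma_1^2\sigma_2^2)$ is stable when $J\geq|J'|$. Its polynomial is $e^J$ times
\[
1+(b_1z_1+b_2z_2)w_1+(b_1z_2+b_2z_1)w_2+z_1z_2w_1w_2\,,
\]
where $b_1=e^{-2J}\cosh2J'$ and $b_2=e^{-2J}\sinh2J'$ satisfy $|b_1|+|b_2|\leq1$. If $|z_1|=|z_2|=1$, a common rotation of $w_1,w_2$ turns this into $(1+cw_1)+w_2(\bar c+w_1)$ with $|c|\leq1$. That expression is nonzero for $|w_1|,|w_2|<1$, because $|\bar c+w_1|\leq|1+cw_1|\neq0$. Now shrink $w$ to $0$, where the polynomial equals $1$. The argument principle, applied in $z_2$ and then in $z_1$, extends the non-vanishing to $|z_1|,|z_2|\leq1$.

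Next, let $b,r\in\R$ and $\Gamma\in\bC$ satisfy $b\geq|\Gamma\sinh2r|$, and let
\begin{equation}\label{eq:generator}
G=\begin{pmatrix}b&e^{2r}\Gamma\\e^{-2r}\bar\Gamma&-b\end{pmatrix}\,.
\end{equation}
The vector $(x,y)^T=e^{\tau G}(1,w)^T$ satisfies
\[
\frac d{d\tau}\big(|x|^2-|y|^2\big)=2b\big(|x|^2+|y|^2\big)+4\sinh(2r)\operatorname{Re}(\Gamma\bar xy)\geq0\,.
\]
For $|w|<1$ and $\tau\geq0$ we thus have $|x|>|y|$, so $x+zy\neq0$ for $|z|<1$. Hence $e^{\tau G}$ is stable.

Put $M=\sum_i\sigma_i^3$, $s=\alpha/3$ and $r(\tau)=s(1-2\tau)$. The matrix $U(\tau)=e^{r(\tau)M}e^{-\tau H}e^{-sM}$ solves
\[
\frac{dU}{d\tau}=\big(-2sM-e^{r(\tau)M}He^{-r(\tau)M}\big)U\,,\qquad U(0)=I\,.
\]
The pair interactions commute with $M$. For $0\leq\tau\leq1$, the one-site terms of this generator have the form~\eqref{eq:generator}, with $b=h_i^3-2s$, $|r|\leq s$ and $|\Gamma|\leq|h_i^1|+|h_i^2|$. They satisfy $b\geq|\Gamma\sinh2r|$, since $2s\leq\sinh2s\leq\alpha$. By the Lie--Trotter formula, $U(1)=e^{-sM}e^{-H}e^{-sM}$ is a limit of products of stable matrices, and is therefore stable.

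Finally, let $\|t\|_\infty<\delta=\alpha/10$, so that $3\delta<\tanh s$. The matrix $e^{s\sigma_i^3}(1+t_i\cdot\sigma_i)$ is invertible. Since $e^s(1-3\delta)>e^{-s}(1+3\delta)$, the modulus of its $(0,0)$ entry exceeds the sum of the moduli of the other three, so it is stable. Consequently $\widehat U=U(1)\,e^{sM}\prod_i(1+t_i\cdot\sigma_i)$ is stable, and by~\eqref{eq:asano},
\[
Z(t)\tr e^{-H}=\tr\big(\widehat Ue^{sM}\big)=e^{sN}\sum_a\widehat U_{aa}\,e^{-2s|a|}\neq0\,.
\]
The same holds for $\beta H$ for every $\beta\geq1$. Since $Z(0)=1$, Hurwitz's theorem extends the conclusion to the limit $\beta\to\infty$.
\end{proof}

\end{document}
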